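# Approximation schemes for MAP inference on bounded-degree graphs: A dichotomy under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to approximate a maximum a posteriori (MAP) configuration of a Markov random field is to ignore a small share of the edges and round a linear programming relaxation on the pieces that remain. We ask whether some other method can succeed on graphs where this one fails. We consider pairwise models with non-negative potentials, with the number of labels part of the input. Assuming the exponential time hypothesis, we prove that a recursively enumerable class of bounded-degree graphs admits a polynomial-time approximation scheme if and only if graph-structured rounding provides one. This happens exactly when the class is fractionally treewidth-fragile, which answers a question of Romero, Wrochna and Živný for classes of bounded-degree graphs. For instance, the ratio $503/504$ is unattainable on every recursively enumerable class of cubic graphs of unbounded girth. Without the degree bound, and under the same remaining assumptions, we obtain necessary conditions: the class must have bounded expansion, and its subgraphs must be fragmentable. The main tool is an unconditional embedding theorem. Any bounded-degree graph whose small sets expand can simulate a sparse constraint system, with a polynomially small share of the variables stored at each vertex. The simulation preserves almost all constraints after an adversary deletes a small constant fraction of the edges.

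## 1 Introduction

The cost of finding a most probable configuration of a Markov random field depends heavily on the underlying graph. For exact computation this dependence is well understood. Dynamic programming solves the MAP problem in polynomial time when the treewidth is bounded. Under standard complexity assumptions, no other recursively enumerable class of graphs is tractable (Grohe et al., 2001; Grohe, 2007; Marx, 2010). Chandrasekaran et al. (2008) give a related result for the partition function.

Approximation is possible on many more graphs, because a few edges can be sacrificed. This idea underlies the schemes of Lipton and Tarjan (1980) and Baker (1994) for planar graphs, and the inference algorithms of Jung and Shah (2007). Ravikumar et al. (2008) used it to round linear programming (LP) relaxations. Their graph-structured rounding discards a set of edges and samples each remaining tree from its pseudomarginals. They analyzed it for tight relaxations, but with non-negative potentials it also applies to loose ones, since it loses at most the LP value of the discarded edges.

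Dvořák (2016) isolated the graph property behind such methods, called fractional treewidth-fragility. Romero et al. (2021) proved that every class with this property has an approximation scheme based on LP relaxations. They noted that this covers all graph classes for which a scheme is known, and raised the question of whether their condition is necessary. Cubic graphs of large girth are among their examples that violate it.

To prove necessity, one must establish hardness of approximation on graphs that are given in advance. Reductions from the PCP theorem (Arora et al., 1998) construct their own graphs. The embeddings used for exact lower bounds (Marx, 2010) do work in a given graph, but they carry information along long paths, which an approximation algorithm may cut. Bafna, Minzer and Vyas (2025) showed that fault-tolerant routing (Dwork et al., 1988; Upfal, 1994) can transfer hardness to a prescribed graph, and carried this out for certain high-dimensional expanders. Our graphs need not have any such structure. They are only known to expand on small sets, which is much weaker than being an expander (compare Moshkovitz and Shapira, 2018).

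We make two contributions. The first is a classification. Assuming the exponential time hypothesis (ETH), fractional treewidth-fragility is necessary for an approximation scheme on every recursively enumerable class of bounded degree. On these classes, graph-structured rounding with pieces of bounded size therefore gives a scheme whenever any algorithm does. For unbounded degree we prove necessary conditions, but not a full classification.

The second contribution is the fault-tolerant embedding theorem on which the classification rests. Its construction only examines neighborhoods of a fixed radius, which may contain no cycle at all. A sampling argument then shows that the copies of each variable become connected, however long the connecting paths must be.

Section 2 fixes notation and states the results that we quote. Section 3 describes the rounding scheme, states the main theorems, and reduces them to statements about embeddings. Section 4 proves the embedding theorem, and Section 5 discusses what remains open. Two shorter proofs are deferred to the appendices.

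## 2 Background

Let $G=(V,E)$ be a simple graph with $N$ vertices, and let $\mathcal X$ be a set of $m$ labels. Given potentials $\theta_u$ and $\theta_{uv}$, the MAP problem is to maximize

$$F(x;\theta):=\sum_{u\in V}\theta_u(x_u)+\sum_{(u,v)\in E}\theta_{uv}(x_u,x_v) \tag{1}$$

over $x\in\mathcal X^V$. We denote the maximum by $\mathrm{OPT}(\theta)$. Throughout, the potentials are tables of non-negative rationals, $m$ is part of the input, and $|\theta|$ is the length of the input. Algorithms are deterministic unless stated otherwise.

A class $\mathcal G$ of graphs has a *polynomial-time approximation scheme* (PTAS) if for each $\epsilon>0$ some polynomial-time algorithm finds a configuration of value at least $(1-\epsilon)\mathrm{OPT}(\theta)$ whenever $G\in\mathcal G$. Our lower bounds exclude a weaker guarantee as well. A *$(1-\epsilon)$-estimator* for $\mathcal G$ outputs a number between $(1-\epsilon)\mathrm{OPT}(\theta)$ and $\mathrm{OPT}(\theta)$. It runs in time $f(G)\,|\theta|^{C}$ for some computable function $f$ and constant $C$.

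**Graph classes.** We write $\overline{\mathcal G}$ for the class of all subgraphs of members of $\mathcal G$. We use four notions of sparsity.

- A class is *hyperfinite* if for each $\epsilon>0$ there is a $k$ such that every $N$-vertex member can be broken into components of at most $k$ vertices by deleting at most $\epsilon N$ edges.
- It is *fragmentable* if the same holds with vertices deleted in place of edges.
- It is *fractionally treewidth-fragile* if for each $\epsilon>0$ there is a $k$ such that every member has a random vertex set whose removal always leaves treewidth at most $k$, and which contains each vertex with probability at most $\epsilon$.
- $\mathcal G$ has *bounded expansion* if for each $r\ge0$ there is a bound on the average degree of graphs that have a subdivision in $\overline{\mathcal G}$ with at most $r$ new vertices per edge (Nešetřil and Ossona de Mendez, 2012).

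**Proposition 1** (Romero et al., 2021, Theorem 1.6; see also Elek, 2021). *For a class $\mathcal G$ of bounded degree, the following are equivalent:*

*(a) $\overline{\mathcal G}$ is hyperfinite.*

*(b) $\mathcal G$ is fractionally treewidth-fragile.*

*(c) For each $\epsilon>0$ there is a $k$ such that every graph in $\overline{\mathcal G}$ has a random vertex set whose removal always leaves components of at most $k$ vertices, and which contains each vertex with probability at most $\epsilon$.*

For $\phi>0$, we call a non-empty graph *$(k,\phi)$-expanding* if every set $S$ of at most $k$ vertices has at least $\phi|S|$ edges leaving it. Such a graph has more than $k$ vertices, and none of them is isolated. The following observation is standard.

**Lemma 1.** *If an $N$-vertex graph has no $(k,\phi)$-expanding subgraph, then it can be broken into components of at most $k$ vertices by deleting at most $\phi N$ edges.*

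*Proof.* While vertices remain, the remaining graph has a non-empty set $S$ of at most $k$ vertices with fewer than $\phi|S|$ outgoing edges. Delete these edges, set $S$ aside, and repeat. ∎

**The source of hardness.** ETH asserts that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$ (Impagliazzo and Paturi, 2001).

**Proposition 2** (Bafna, Karthik and Minzer, 2025, sharpening Guruswami et al., 2025). *Assume ETH. There are constants $C,\delta>0$ with the following property. Consider systems of $O(k)$ binary constraints on $k$ variables over an alphabet of size $q$. No algorithm with running time $f(k)\,q^{k/(\log k)^C}$, with $f$ computable, distinguishes satisfiable systems from those in which every assignment violates at least a $\delta$ fraction of the constraints.*

We apply the degree reduction of Papadimitriou and Yannakakis (1991). Each variable gets one copy per occurrence, and its copies are tied by equality constraints along a bounded-degree multigraph of edge expansion at least one. An assignment to the new system violates at least as many constraints as its plurality assignment violates in the old one.

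This yields absolute constants $D$ and $\eta\in(0,1)$, with $\eta$ rational, for the following *gap problem*. The input has $t$ variables with $q$ values each. It has a binary constraint on each edge of a loopless multigraph $\Gamma$ on $\{1,\dots,t\}$, whose degrees lie between $1$ and $D$. We call such a $\Gamma$ a *pattern*. The task is to distinguish satisfiable systems from those in which every assignment violates more than $\eta t$ constraints. All that we need from Proposition 2 is the following consequence:

$$\text{Under ETH, the gap problem has no } f(t)\,q^{O(t^{1-c})}\text{-time algorithm with } c>0 \text{ and } f \text{ computable.} \tag{2}$$

## 3 Graph-structured rounding and its optimality

### 3.1 The rounding scheme

Algorithm 1 is a variant of the rounding scheme of Ravikumar et al. (2008), with clusters of bounded size in place of trees.

> **Algorithm 1** Graph-structured rounding with parameters $k\ge2$ and $\epsilon>0$
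>
> 1. Introduce a distribution $\mu_S$ on $\mathcal X^S$ for every connected set $S$ of at most $k$ vertices. Require it to agree with the pseudomarginals $\mu_u$ and $\mu_{uv}$ of the vertices and edges inside $S$. Maximize the linear extension $\langle\theta,\mu\rangle$ of the objective (1).
> 2. Give each edge $e$ the weight $w_e=\langle\theta_e,\mu_e\rangle$.
> 3. While vertices remain, find a connected set $S$ of at most $k$ vertices in the remaining graph whose outgoing edges carry at most an $\epsilon$ fraction of the weight of all remaining edges that meet $S$. Declare $S$ a cluster and remove it. If there is no such set, fail.
> 4. Sample each cluster $S$ independently from $\mu_S$. In the derandomized version, choose on each cluster a configuration that maximizes the potentials inside it.

**Proposition 3.** *Let $\mathcal G$ have bounded degree, and let $\overline{\mathcal G}$ be hyperfinite. For each rational $\epsilon\in(0,1)$ there is a $k$ such that, on every graph in $\mathcal G$, the derandomized Algorithm 1 returns a configuration of value at least $(1-\epsilon)\mathrm{OPT}(\theta)$ in polynomial time.*

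The existence of a scheme for these classes is due to Romero et al. (2021). Appendix A verifies that this particular algorithm provides one.

### 3.2 Optimality guarantees

Our main result is that no algorithm provides a scheme for any further bounded-degree class.

**Theorem 1** (Dichotomy). *Assume ETH, and let $\mathcal G$ be a recursively enumerable class of bounded degree. The following are equivalent:*

*(a) $\overline{\mathcal G}$ is hyperfinite.*

*(b) $\mathcal G$ is fractionally treewidth-fragile.*

*(c) For each rational $\epsilon\in(0,1)$, the derandomized Algorithm 1 with some fixed $k$ attains the ratio $1-\epsilon$ on $\mathcal G$.*

*(d) $\mathcal G$ has a PTAS.*

*(e) $\mathcal G$ has a $(1-\epsilon)$-estimator for each $\epsilon>0$.*

The new implication is (e) ⇒ (a). It follows from a quantitative statement.

**Theorem 2** (Expansion of small sets implies hardness). *Assume ETH. Let $\mathcal G$ be recursively enumerable, let $\Delta$ be a positive integer, and let $\phi>0$ be rational. Suppose that for every $k$, the class $\overline{\mathcal G}$ contains a $(k,\phi)$-expanding graph of maximum degree at most $\Delta$. Then $\mathcal G$ has no $(1-\epsilon)$-estimator for*

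$$\epsilon=\frac{\phi^2}{56\Delta^2}, \tag{3}$$

*even if all potentials take values in $\{0,1\}$.*

In a cubic graph of girth greater than $k$, a set $S$ of at most $k$ vertices induces a forest, so at least $|S|$ edges leave it. Taking $\phi=1$ and $\Delta=3$ gives the following.

**Corollary 1.** *Assume ETH. No recursively enumerable class of cubic graphs with unbounded girth admits a polynomial-time approximation with ratio $503/504$.*

The corollary applies however sparse the class is and however its members were chosen. For classes with no degree bound, we obtain the following necessary conditions.

**Theorem 3** (Arbitrary degrees). *Assume ETH. If a recursively enumerable class $\mathcal G$ has a $(1-\epsilon)$-estimator for each $\epsilon>0$, then $\mathcal G$ has bounded expansion and $\overline{\mathcal G}$ is fragmentable.*

We prove these theorems in Section 3.4.

### 3.3 Fault-tolerant embeddings

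Following Marx (2010), we simulate a constraint system by storing each of its variables at a set of vertices of $G$. The additional requirement here is that the simulation survive the loss of edges. For $H\subseteq E$ and $W\subseteq V$, let $H[W]$ be the graph on $W$ formed by the edges of $H$ with both ends in $W$.

**Definition 1.** Let $\Gamma$ be a pattern on $t$ vertices, and let $G=(V,E)$ have at least one edge. An *$(L,\epsilon)$-embedding* of $\Gamma$ in $G$ is a family $W_1,\dots,W_t\subseteq V$ with two properties.

(i) Every vertex lies in at most $L$ of the sets.

(ii) For every $H\subseteq E$ with $|H|\ge(1-\epsilon)|E|$, there are sets $C_i\subseteq W_i$, each empty or with $H[C_i]$ connected, such that $C_i\cap C_j\ne\emptyset$ for all but at most $\eta t$ edges $ij$ of $\Gamma$.

The sets $W_i$ are fixed before $H$ is chosen, whereas the sets $C_i$ may depend on $H$.

**Lemma 2.** *Assume ETH. Let $\mathcal G$ be recursively enumerable, and let $\epsilon,c\in(0,1)$ be rational. Suppose that for all large $t$, every pattern on $t$ vertices has a $(t^{1-c},\epsilon)$-embedding in some graph of $\overline{\mathcal G}$. Then $\mathcal G$ has no $(1-\epsilon)$-estimator, even for $\{0,1\}$-valued potentials.*

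*Proof.* We use an estimator to solve the gap problem. Bounded values of $t$ are handled by exhaustive search. Otherwise, enumerate $\mathcal G$ until a member $G^*$ appears that has a subgraph $G=(V,E)$ with the required embedding. Each check is finite, so the time taken and the size of $G^*$ are bounded by a computable function of $t$.

For $v\in V$, consider the assignments to the variables $\{i:v\in W_i\}$ that satisfy all constraints among these variables. If there is none, the system is unsatisfiable. Otherwise, let the $m=q^{\lfloor t^{1-c}\rfloor}$ labels at $v$ list these assignments, with repetitions as needed. For $(u,v)\in E$, set $\theta_{uv}=1$ if the two labels agree on their common variables, and $\theta_{uv}=0$ otherwise. All other potentials on $G^*$ are zero.

If the system is satisfiable, then $\mathrm{OPT}(\theta)=|E|$. Conversely, take a configuration of value at least $(1-\epsilon)|E|$, and let $H$ be the set of edges on which it scores one. Let the sets $C_i$ be as in Definition 1. All vertices of $C_i$ give variable $i$ the same value. Assign that value to $i$, choosing arbitrarily if $C_i$ is empty. If $v\in C_i\cap C_j$, the label at $v$ shows that every constraint between $i$ and $j$ holds. Hence at most $\eta t$ constraints are violated.

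Comparing the estimate with $(1-\epsilon)|E|$ therefore solves the gap problem in time $f(t)\,q^{O(t^{1-c})}$. This contradicts (2). ∎

The next two results supply the embeddings. They are unconditional, and hold for any fixed values of $D$ and $\eta\in(0,1)$.

**Theorem 4** (Fault-tolerant embedding). *Fix $\Delta$ and $0<\phi\le\Delta$. Let $\epsilon$ be given by (3), and let $c=\epsilon/(6\ln 2\Delta)$. For all sufficiently large $t$, every pattern on $t$ vertices has a $(t^{1-c},\epsilon)$-embedding in every $(t,\phi)$-expanding graph of maximum degree at most $\Delta$.*

The host graph may be arbitrarily large compared with $t$, and nothing is assumed about its sets of more than $t$ vertices. We prove this theorem in Section 4. The easier case of large minimum degree is treated in Appendix B.

**Proposition 4.** *Let $\epsilon_0=\eta/(2D(D+1))$. For every pattern $\Gamma$ there is a $d_0$ such that every graph of minimum degree at least $d_0$ has a subgraph in which $\Gamma$ has a $(2,\epsilon_0)$-embedding.*

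### 3.4 Proofs of Theorems 1–3

Theorem 2 follows from Theorem 4 and Lemma 2, after decreasing $c$ to a positive rational.

In Theorem 1, conditions (a) and (b) are equivalent by Proposition 1, and (a) implies (c) by Proposition 3. The implications (c) ⇒ (d) ⇒ (e) are immediate. Suppose that (e) holds, and fix a rational $\phi>0$. By Theorem 2, there is a $k$ for which $\overline{\mathcal G}$ contains no $(k,\phi)$-expanding graph. Since $\phi$ is arbitrary, Lemma 1 gives (a).

For Theorem 3, we first note that embeddings survive subdivision. Suppose that $G$ carries an $(L,\epsilon)$-embedding, and that $G'$ subdivides each edge of $G$ at most $r$ times. Add the new vertices on an edge to $W_i$ whenever both ends of the edge lie in $W_i$. Deleting an $\epsilon/(r+1)$ fraction of the edges of $G'$ damages at most an $\epsilon$ fraction of the subdivided edges. We thus obtain an $(L,\epsilon/(r+1))$-embedding in $G'$.

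If $\mathcal G$ does not have bounded expansion, then for some fixed $r$, the class $\overline{\mathcal G}$ contains such subdivisions of graphs of arbitrarily large average degree. Passing to subgraphs makes the minimum degree arbitrarily large. Proposition 4 and Lemma 2 then exclude an estimator with ratio $1-\epsilon_0/(r+1)$. So $\mathcal G$ has bounded expansion.

In particular, there is a $d$ such that every $N$-vertex graph in $\overline{\mathcal G}$ has at most $dN$ edges. Given a rational $\epsilon>0$, delete the vertices of degree greater than $\Delta=\lceil 4d/\epsilon\rceil$. There are at most $\epsilon N/2$ of them. By Theorem 2, there is a $k$ such that no graph of maximum degree at most $\Delta$ in $\overline{\mathcal G}$ is $(k,\epsilon/2)$-expanding. Apply Lemma 1 to the remaining graph, and delete one end of each edge that it removes. In total we have deleted at most $\epsilon N$ vertices, and all components have at most $k$ vertices. ∎

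## 4 Embedding into graphs whose small sets expand

We now prove Theorem 4. Each set $W_i$ will be a union of randomly placed regions, which are defined by a random walk of length $\ell$. The proof has three main steps.

1. Deleting edges costs a factor $e^{-O(\epsilon\ell)}$ in the probability that a walk survives. Expansion makes the walks spread at a faster exponential rate, so many regions still overlap many others.
2. For a suitable root region and most edges $ij$ of $\Gamma$, some region of $W_i$ meets some region of $W_j$ inside the root.
3. For most $i$, all the regions of $W_i$ used in step 2 lie in a single component of $H[W_i]$.

Fix a pattern $\Gamma$ on $t$ vertices. Fix also a $(t,\phi)$-expanding graph $G=(V,E)$ with $N$ vertices and maximum degree at most $\Delta$. Define

$$\ell=\Big\lfloor\frac{\ln t}{5\ln 2\Delta}\Big\rfloor,\qquad \Lambda=(2\Delta)^\ell,\qquad J=1+\lfloor\log_2\Lambda\rfloor,\qquad \zeta=\frac{\eta}{3D+1},$$

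$$\alpha=e^{-2\epsilon\ell},\qquad \beta=\frac{\alpha}{8J},\qquad \tau=\alpha^3,\qquad \sigma=\frac{\zeta\beta\tau}{4}.$$

We take $t$ large in terms of $\Delta,\phi,D$ and $\eta$ only. Note that $\alpha$ decays exponentially in $\ell$, while $J=O(\ell)$ and $\epsilon\le1/56$. Consequently,

$$\Lambda^5\le t<N,\qquad \alpha\ge\Lambda^{-1/10},\qquad \beta\ge\alpha^2,\qquad \sigma\ge\alpha^5. \tag{4}$$

Every ball of radius $2\ell$ in $G$ has at most $\Lambda^2\le t$ vertices.

### 4.1 Random walks and regions

Let $P$ be the transition matrix of the lazy walk on $G$. Thus $P(u,v)=1/(2\Delta)$ for each edge $(u,v)$, and $P(u,u)=1-\deg(u)/(2\Delta)$. This matrix is symmetric and doubly stochastic. The first lemma is the usual Cheeger argument (Dodziuk, 1984).

**Lemma 3.** *If $U$ is contained in a ball of radius $\ell$, then $\|P^\ell\mathbf 1_U\|_2^2\le\alpha^{14}|U|$.*

*Proof.* Let $S$ be the concentric ball of radius $2\ell$, and let $g\ge0$ be supported on $S$. Apply expansion to the level sets of $g^2$, and then use the Cauchy–Schwarz inequality:

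$$\phi\|g\|_2^2\le\sum_{(u,v)\in E}|g(u)^2-g(v)^2|\le\Big(\sum_{(u,v)\in E}(g(u)-g(v))^2\Big)^{1/2}\big(2\Delta\|g\|_2^2\big)^{1/2}.$$

It follows that

$$\langle g,Pg\rangle\le\Big(1-\frac{\phi^2}{4\Delta^2}\Big)\|g\|_2^2=(1-14\epsilon)\|g\|_2^2 .$$

The principal submatrix of $P$ on $S$ is symmetric with non-negative entries, so its operator norm is at most $1-14\epsilon$. The vectors $P^j\mathbf 1_U$ with $j\le\ell$ are supported on $S$. The claim follows from $(1-14\epsilon)^{2\ell}\le\alpha^{14}$. ∎

A *scale* is a power of two $B$ with $1\le B\le\Lambda$. There are $J$ scales. A pair of vertices $(a,u)$ *has scale $B$* if

$$\frac1{2B}<P^\ell(a,u)\le\frac1B .$$

Every positive entry of $P^\ell$ is at least $1/\Lambda$, so every pair with $P^\ell(a,u)>0$ has a scale. The *region* with center $a$ at scale $B$ is

$$Q_a^B:=\Big\{v\in V\;:\;P^j(a,v)\ge\frac{\alpha}{4\ell B}\ \text{ for some }0\le j\le\ell\Big\}.$$

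It contains $a$ and lies within distance $\ell$ of $a$. Since the columns of $P^j$ sum to one,

$$\big|\{a:v\in Q_a^B\}\big|\le\frac{4\ell(\ell+1)B}{\alpha}\qquad\text{for every }v\in V. \tag{5}$$

Call an edge set $H\subseteq E$ *heavy* if $|H|\ge(1-2\epsilon)|E|$.

**Lemma 4** (Surviving overlaps). *For every heavy $H$ there are a scale $B$, a set $A\subseteq V$ with $|A|\ge\beta N$, and sets $U_a$ for $a\in A$, with the following properties. For $a\in V$, let $K_a$ be the vertex set of the component of $a$ in $H[Q_a^B]$. For $u\in V$, let $I_u=\{b\in A:u\in U_b\}$. Then for every $a\in A$:*

*(a) $U_a\subseteq K_a$ and $|U_a|\ge\beta B>1$.*

*(b) $\beta B\le|I_u|\le2B$ for every $u\in U_a$.*

*(c) $\sum_{u,u'\in U_a}|I_u\cap I_{u'}|\le4B^2\alpha^{14}|U_a|$.*

*Proof.* Let $X_0,\dots,X_\ell$ be the lazy walk started at a uniformly random vertex. Obtain $P_H$ from $P$ by setting to zero the entries that correspond to edges outside $H$. This matrix is diagonally dominant, and hence positive semidefinite. Moreover,

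$$\frac1N\langle\mathbf 1,P_H\mathbf 1\rangle=1-\frac{|E\setminus H|}{\Delta N}\ge1-\epsilon .$$

Apply Jensen's inequality to the spectral decomposition of $P_H$. The probability that the walk crosses only edges of $H$ is

$$\frac1N\langle\mathbf 1,P_H^\ell\mathbf 1\rangle\ge(1-\epsilon)^\ell\ge\alpha. \tag{6}$$

Next, for $1\le j\le\ell$, double stochasticity gives

$$\mathbb E\Big[\frac{P^\ell(X_0,X_\ell)}{P^j(X_0,X_j)}\;\Big|\;X_0=a\Big]\le\sum_{v,u}P^{\ell-j}(v,u)P^\ell(a,u)=1 .$$

By Markov's inequality and a union bound, all $\ell$ of these ratios are at most $2\ell/\alpha$, except with probability at most $\alpha/2$. When this holds and $(X_0,X_\ell)$ has scale $B$, the entire walk lies in $Q_{X_0}^B$.

Combining this with (6), there is a scale $B$ with the following property. With probability at least $\alpha/(2J)=4\beta$, the pair $(X_0,X_\ell)$ has scale $B$ and $X_\ell\in K_{X_0}$.

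Form a bipartite graph on two copies of $V$, joining a center $a$ to a point $u$ if $(a,u)$ has scale $B$ and $u\in K_a$. The walk has any one of these pairs as its endpoints with probability at most $1/(NB)$. So the bipartite graph has at least $4\beta BN$ edges. All its degrees are below $2B$, because $P^\ell$ is doubly stochastic.

Repeatedly delete vertices of degree less than $\beta B$. This removes at most $2\beta BN$ edges, so at least $2\beta BN$ edges and at least $\beta N$ centers remain. Let $A$ be the set of remaining centers, and let $U_a$ be the remaining neighborhood of $a$. This gives (a) and (b), apart from the inequality $\beta B>1$. For that inequality, Lemma 3 applied to a single vertex shows that all entries of $P^\ell$ are at most $\alpha^7$. Hence $\beta B>\alpha^{-5}/2>1$.

Finally, since every pair $(b,u)$ with $b\in I_u$ has scale $B$,

$$\sum_{u,u'\in U_a}|I_u\cap I_{u'}|=\sum_{b\in A}\big|\{u\in U_a:b\in I_u\}\big|^2\le\sum_{b\in V}\big(2B\,(P^\ell\mathbf 1_{U_a})(b)\big)^2 .$$

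Lemma 3 now gives (c). ∎

### 4.2 The random construction

The sets $W_i$ are produced by Algorithm 2, which makes no reference to $H$.

> **Algorithm 2** Random placement of the variables
>
> For every variable $i\in\{1,\dots,t\}$, scale $B$ and vertex $a$, make two choices, with all choices independent:
>
> 1. With probability $\sigma/B$, declare $a$ a *seed* of $i$ at scale $B$.
> 2. With probability $\tau/B$, declare $a$ a *connector* of $i$ at scale $B$.
>
> Let $W_i$ be the union, over all scales $B$, of the regions $Q_a^B$ for which $a$ is a seed or a connector of $i$ at scale $B$.

Seeds provide the places where two variables meet. Connectors, which are far more numerous, join the seeds of a single variable to one another.

In the rest of this subsection, fix a heavy $H$ together with the objects given by Lemma 4. These do not depend on the random choices. Seeds and connectors now refer to the scale $B$ of that lemma, and $S_i$ denotes the set of seeds of $i$.

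Say that an edge $ij$ of $\Gamma$ is *witnessed at* $a\in A$ if there is a $u\in U_a$ such that $I_u$ meets both $S_i$ and $S_j$.

**Lemma 5.** *For every $a\in A$ and every edge $ij$ of $\Gamma$, the probability that $ij$ is not witnessed at $a$ is at most $\zeta$.*

*Proof.* Let $p=\sigma/B$, and set

$$Z=\sum_{u\in U_a}|I_u\cap S_i|\,|I_u\cap S_j| .$$

The edge is witnessed exactly when $Z>0$. The sets $S_i$ and $S_j$ are independent, so Lemma 4(b) gives $\mathbb EZ\ge\sigma^2\beta^2|U_a|$.

For $u,u'\in U_a$, put $x=p^2|I_u||I_{u'}|\le4\sigma^2$ and $y=p|I_u\cap I_{u'}|\le2\sigma$. Then $\mathbb E\big[|I_u\cap S_i|\,|I_{u'}\cap S_i|\big]\le x+y$, and the same holds for $j$. The covariance of the terms of $Z$ indexed by $u$ and $u'$ is therefore at most $(x+y)^2-x^2\le10\sigma y$. By Lemma 4(c),

$$\operatorname{Var}Z\le40\,\sigma^2B\,\alpha^{14}|U_a| .$$

Chebyshev's inequality and the bound $|U_a|\ge\beta B$ give

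$$\mathbb P[Z=0]\le\frac{40\,\alpha^{14}}{\sigma^2\beta^5}=\frac{640\,(8J)^7}{\zeta^2}\,\alpha ,$$

which is at most $\zeta$ for large $t$. ∎

If $b$ is a seed or a connector of $i$, then $K_b$ lies in a single component of $H[W_i]$. Say that $i$ is *split at* $a\in V$ if there are seeds $b,b'\in S_i$ such that $K_b$ and $K_{b'}$ both meet $K_a$ but lie in different components of $H[W_i]$.

The next lemma uses the sprinkling argument of Ajtai et al. (1982). Like the sampling lemma of Karger et al. (1995), it needs no assumption on the large-scale connectivity of the graph.

**Lemma 6.** *For each $i$, the probability that $i$ is split at more than $\zeta\beta N$ vertices is at most $\exp(-\sigma N/\Lambda)$.*

*Proof.* Condition on $S_i$. Say that a set $X\subseteq S_i$ *separates* $a$ if $K_a$ meets $K_b$ for some $b\in X$, and also meets $K_{b'}$ for some $b'\in S_i\setminus X$. This notion does not depend on the connectors.

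Suppose that $i$ is split at more than $\zeta\beta N$ vertices. Select each component of $H[W_i]$ independently with probability $1/2$, and let $X$ consist of the seeds in the selected components. Each vertex at which $i$ is split is separated with probability at least $1/2$. So some such $X$ separates more than $\zeta\beta N/2$ vertices. None of these vertices is a connector of $i$. Indeed, if $a$ is a connector, then all the sets $K_b$ with $b\in S_i$ that meet $K_a$ lie in the component containing $K_a$.

Now fix any $X\subseteq S_i$ that separates more than $\zeta\beta N/2$ vertices. The probability that none of them is a connector is at most

$$\exp\Big(-\frac{\tau}{B}\cdot\frac{\zeta\beta N}{2}\Big)=\exp\Big(-\frac{2\sigma N}{B}\Big).$$

There are $2^{|S_i|}$ choices of $X$, and $\mathbb E\,2^{|S_i|}=(1+\sigma/B)^N\le\exp(\sigma N/B)$. The probability in question is thus at most $\exp(-\sigma N/B)\le\exp(-\sigma N/\Lambda)$. ∎

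### 4.3 Proof of Theorem 4

**One placement works for all heavy sets.** For a fixed heavy $H$, we consider two bad events.

The first is that more than $\zeta t$ variables are each split at more than $\zeta\beta N$ vertices. Different variables are placed independently. By Lemma 6 and (4), this event has probability at most

$$2^t\exp(-\zeta t\sigma N/\Lambda)\le2^N\exp(-\zeta\Lambda^3N). \tag{7}$$

For the second, let $Y$ count the pairs consisting of a center $a\in A$ and an edge of $\Gamma$ that is not witnessed at $a$. Lemma 5 gives $\mathbb EY\le\zeta Dt|A|$. The bad event is that $Y>\zeta(D+1)t|A|$, which implies $Y>\mathbb EY+\zeta\beta tN$.

The variable $Y$ is a function of the $tN$ independent indicators of the events $b\in S_i$. Changing one indicator affects only the edges of $\Gamma$ at $i$ and the centers within distance $2\ell$ of $b$. It therefore changes $Y$ by at most $D\Lambda^2$. By the bounded differences inequality (McDiarmid, 1989) and (4), the second event has probability at most

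$$\exp\Big(-\frac{2\zeta^2\beta^2tN}{D^2\Lambda^4}\Big)\le\exp\Big(-\frac{2\zeta^2}{D^2}\Lambda^{3/5}N\Big). \tag{8}$$

There are at most $2^{\Delta N}$ heavy sets, and $\Lambda\to\infty$ as $t\to\infty$. By (7) and (8), with probability at least $3/4$ neither bad event occurs for any heavy $H$.

**Few vertices are overloaded.** By (5), for every $v$ and $i$,

$$\mathbb P[v\in W_i]\le J\cdot\frac{4\ell(\ell+1)}{\alpha}\,(\sigma+\tau)\le8J\ell(\ell+1)\alpha^2\le\alpha .$$

Call $v$ *overloaded* if it lies in more than $\sqrt\alpha\,t$ of the sets $W_i$. By Markov's inequality, this has probability at most $\sqrt\alpha$. A second application shows that, with probability at least $1/2$, the set $O$ of overloaded vertices has size at most $2\sqrt\alpha N$.

Fix an outcome in which this bound holds and no bad event occurs. We claim that the sets $W_i\setminus O$ form the required embedding. Property (i) holds because $\ell\ge\ln t/(6\ln2\Delta)$ for large $t$, so that

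$$\sqrt\alpha\,t=e^{-\epsilon\ell}t\le t^{1-c}.$$

**Choosing the components.** To verify (ii), take any $H_0\subseteq E$ with $|H_0|\ge(1-\epsilon)|E|$. Obtain $H$ by removing from $H_0$ all edges that meet $O$. Since $|E|\ge N/2$, this removes at most $4\Delta\sqrt\alpha\,|E|\le\epsilon|E|$ edges. So $H$ is heavy, and we use the objects attached to it by Lemma 4.

Because the first bad event does not occur, the number of pairs $(a,i)$ with $a\in A$ and $i$ split at $a$ is at most

$$\zeta t|A|+t\,\zeta\beta N\le2\zeta t|A| .$$

Because the second does not occur, $Y\le\zeta(D+1)t|A|$. Averaging over $A$, we find a center $a$ such that all but at most $(3D+1)\zeta t=\eta t$ edges of $\Gamma$ are witnessed at $a$ and have neither end split at $a$.

Suppose that $i$ is not split at $a$, and that $K_b$ meets $K_a$ for some $b\in S_i\cap A$. Let $C_i$ be the vertex set of the component of $H[W_i]$ that contains $K_b$. This does not depend on the choice of $b$. For all other $i$, let $C_i=\emptyset$.

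A non-empty $C_i$ has at least two vertices, by Lemma 4(a). It therefore avoids $O$, whose vertices are isolated in $H$. Thus $C_i\subseteq W_i\setminus O$, and $H_0[C_i]$ is connected.

Finally, let $ij$ be witnessed at $a$, with neither end split at $a$. Then there are $u\in U_a$, $b\in S_i\cap I_u$ and $b'\in S_j\cap I_u$. The vertex $u$ lies in $K_a\cap K_b\cap K_{b'}$, and hence in $C_i\cap C_j$. This proves (ii) and completes the proof of Theorem 4. ∎

## 5 Discussion

Under ETH, a recursively enumerable class of bounded-degree graphs supports arbitrarily accurate MAP approximation only if its subgraphs can be cut into pieces of bounded size at small cost. In that case, LP relaxation followed by graph-structured rounding already achieves any desired accuracy.

Three questions remain open. First, we have not settled the case of unbounded degree. There, Theorem 3 gives necessary conditions, but we do not show that fractional treewidth-fragility is necessary. Second, when no scheme exists, the constant (3) is not claimed to be sharp. It would be interesting to know whether rounding on subgraphs of bounded treewidth attains the best possible ratio. Third, our hard instances have many labels compared with the number of vertices. The results say nothing about a fixed number of labels on a prescribed sequence of graphs.

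## A Proof of Proposition 3

Choose $k\ge2$ from Proposition 1(c), applied with $\epsilon/4$. We first check that step 3 never fails. Let $R$ be the remaining graph, and let $w(R)$ be its total edge weight. Delete the edges that meet the random vertex set of Proposition 1(c). Some outcome partitions $R$ into connected sets of at most $k$ vertices, with edges of total weight at most $\epsilon\,w(R)/2$ between them.

Summed over the parts, the outgoing weight is at most $\epsilon\,w(R)$, while the weight of the edges meeting a part is at least $w(R)$. Hence some part satisfies the condition in step 3.

Each edge leaves the remaining graph exactly once. So the edges between different clusters have total weight at most $\epsilon\sum_ew_e$. In step 4, every vertex and every edge inside a cluster is distributed according to its pseudomarginal. The expected sum of the potentials inside the clusters is therefore at least

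$$\langle\theta,\mu\rangle-\epsilon\sum_ew_e\ge(1-\epsilon)\langle\theta,\mu\rangle\ge(1-\epsilon)\mathrm{OPT}(\theta).$$

The derandomized version attains at least this value inside the clusters, and the other potentials are non-negative. For fixed $k$, the LP and all the searches have polynomial size. ∎

## B Proof of Proposition 4

Write $\epsilon=\epsilon_0$, let $\Gamma$ have $t$ vertices, and put $p=\epsilon^2/(8t^2)$. A maximum cut of the given graph yields a bipartite subgraph of minimum degree at least $d_0/2$. Denote its sides by $A_0$ and $Z_0$, with $|A_0|\ge|Z_0|$.

Keep each vertex of $Z_0$ independently with probability $p$, and tag each kept vertex with a uniformly random edge of $\Gamma$. Let $Z$ be the set of kept vertices. Let $A$ be the set of vertices in $A_0$ that have a neighbor with every tag. If $d_0$ is large, each vertex of $A_0$ belongs to $A$ with probability at least $7/8$. By Markov's inequality, some outcome satisfies

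$$n:=|A|\ge|A_0|/2\ge d_0/4\qquad\text{and}\qquad|Z|\le4p|Z_0|\le8pn .$$

For each $a\in A$ and each edge $e$ of $\Gamma$, fix a neighbor $z(a,e)$ of $a$ with tag $e$. Let $T_i(a)$ consist of the vertices $z(a,e)$ with $e$ incident to $i$. For $X\subseteq Z$, let $A_i(X)$ be the set of $a\in A$ for which $T_i(a)$ meets both $X$ and $Z\setminus X$.

Color the vertices of $A$ independently and uniformly with colors $1,\dots,t$. We claim that for some coloring, and for all $i$ and $X$,

$$A_i(X)\text{ contains at least }\frac{|A_i(X)|-\epsilon n}{t}\text{ vertices of color }i. \tag{9}$$

Indeed, by Hoeffding's inequality and a union bound, (9) fails with probability at most $t\,2^{8pn}\exp(-2\epsilon^2n/t^2)$. This is less than one when $d_0$ is large.

Let $G$ be the subgraph on $A\cup Z$ in which each vertex $a$ of color $i$ is joined to $T_i(a)$. It has between $n$ and $Dn$ edges. Let $W_i$ consist of the vertices of color $i$ together with the vertices of $Z$ whose tag is incident to $i$. Every vertex lies in at most two of these sets.

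Let $H$ omit at most an $\epsilon$ fraction of the edges of $G$. Let $r_i$ count the vertices of color $i$ that lose an edge, so that $\sum_ir_i\le\epsilon Dn$. Let $s_i$ count the vertices $a\in A$, of any color, for which $T_i(a)$ is not contained in one component of $H[W_i]$.

As in Lemma 6, some union of components of $H[W_i]$ meets $Z$ in a set $X$ with $|A_i(X)|\ge s_i/2$. A vertex of color $i$ that keeps all its edges cannot lie in $A_i(X)$. Hence (9) gives $s_i/2-\epsilon n\le t\,r_i$, and therefore

$$\sum_is_i\le2\epsilon(D+1)tn .$$

So there is an $a\in A$ such that, for all but at most $2\epsilon(D+1)t$ indices $i$, the set $T_i(a)$ lies in a single component of $H[W_i]$. Let $C_i$ be the vertex set of that component, and let $C_i=\emptyset$ for the exceptional indices. If neither end of an edge $e=ij$ is exceptional, then $z(a,e)\in C_i\cap C_j$. At most $2\epsilon D(D+1)t=\eta t$ edges have an exceptional end. ∎
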